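# Distributed Non-swappable Semi-matchings with Connection Costs

Claude

*Autonomous unpublished manuscript*

**Abstract.** A semi-matching in a bipartite graph $G=(V,U,E)$ assigns each client in $U$ to an adjacent server in $V$, and a server with $d$ clients has load $\binom{d+1}{2}$. A semi-matching that no single client can improve is called *non-swappable*. It can be found in the *LOCAL* model in time independent of the size of $G$. We ask whether this remains true when every edge has its own cost, and show that it does. If $\Delta$ and $b$ bound the degrees in $V$ and $U$, our deterministic algorithm takes $O(\Delta^5)$ rounds for integer costs of any magnitude and $O(b^3\Delta^5)$ rounds for arbitrary real costs. For integer costs we can also exclude all improvements involving at most $r$ clients, in $\Delta^{O(r)}$ rounds. Among deterministic algorithms whose time is independent of the size of $G$, real costs require $\Omega(b)$ rounds, and the $r$-client problem requires $\Delta^{\Omega(r)}$ rounds for $\Delta\ge3$ even with zero costs. With real costs, the case $r=2$ already needs linear time.

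## 1 Introduction

Let $G=(V,U,E)$ be a bipartite graph with *servers* $V$ and *clients* $U$. Servers have degree at most $\Delta$, where $\Delta\ge2$, and clients have degree between $1$ and $b$. A *semi-matching* $M\subseteq E$ contains exactly one edge at every client. We write $M(u)$ for the server of $u$ and $d_M(v)$ for the number of clients of $v$.

The usual objective treats all connections of a client as equally good. We give each edge a *connection cost* $w(uv)\in\mathbb R$, known to the client $u$, and put
$$\operatorname{cost}(M)=\sum_{v\in V}\binom{d_M(v)+1}{2}+\sum_{e\in M}w(e).$$
For example, $w(uv)$ may be a transmission delay, or a backlog that $v$ must clear first. We call $M$ *$r$-non-swappable* if its cost cannot be lowered by reassigning at most $r$ clients, and *non-swappable* if this holds for $r=1$.

For $w=0$, Czygrinow, Hańćkowiak, Szymańska and Wawrzyniak [10] find a non-swappable semi-matching in $O(\Delta^5)$ rounds, however large $G$ is. The reason is that a client improves only by moving to a server of smaller degree in $M$, so a chain of displaced clients descends through at most $\Delta$ levels. Connection costs remove this reason. A client may now gain by joining a busier server, the gain may be arbitrarily small, and a chain of displacements may cross the whole graph. We ask whether the problem is nevertheless local.

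We work in the synchronous *LOCAL* model on $G$. Vertices have unique identifiers of polynomial size. They know $\Delta$, $b$ and $r$, but not the size of $G$. An algorithm is *local* if it is deterministic and its number of rounds is bounded by a function of $\Delta$, $b$ and $r$.

### 1.1 Related Work

The term semi-matching is due to Harvey, Ladner, Lovász and Tamir [14], who characterized optimal solutions by the absence of cost reducing paths. The algorithm of [10] removes such paths of length two, and its authors leave longer paths open. Brandt, Keller, Rybicki, Suomela and Uitto [8] introduced the token dropping game. With it they obtained $O(b\Delta^4)$ rounds, and they proved a lower bound of $\Omega(\Delta)$ that holds for $b=2$. Gałązka and Wdowicka [13] study the quality of $r$-non-swappable semi-matchings, which for $w=0$ are those with no cost reducing path of length at most $2r$. None of these distributed algorithms allows connection costs. For approximate distributed load balancing under other objectives, see [1,5].

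With costs, non-swappable semi-matchings are the pure equilibria of a congestion game with player-specific constants [15]. For bounded degrees, and after the rounding in Fact 2 below, finding one is a local potential problem in the sense of Balliu et al. [3]. Their general algorithm takes $O(\log^6 n)$ randomized or $\tilde O(\log^8 n)$ deterministic rounds on $n$ vertices. This is the best earlier bound that we know. Some dependence on $n$ is unavoidable in that class, as locally optimal cuts show [3]. Stable matchings, in which both sides have preferences, need linear time [11].

We use prices and approximate complementary slackness as in auction and scaling algorithms [6,12], with the game of [8] as a subroutine. Scaling algorithms shrink the permitted slack. We let it grow slowly, which keeps all chains of displacements short. A threshold that is relaxed from phase to phase also appears in [3], where it is combined with $O(\log n)$ clustering phases.

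### 1.2 Main Result

Let $M^*$ be a semi-matching of minimum cost and let $\alpha=\max\{1,\frac12(\frac{|U|}{|V|}+1)\}$.

**Theorem 1.** *A non-swappable semi-matching can be found deterministically in $O(\Delta^5)$ rounds if the costs are integers, and in $O(b^3\Delta^5)$ rounds if they are arbitrary reals. If $w\ge0$, its cost is at most $(1+\frac1\alpha)\operatorname{cost}(M^*)$.*

For nonnegative integer costs, the time and the ratio are thus those proved in [10] for $w=0$. The algorithm needs only port numbers and messages of $O(1)$ bits, and no cost is ever transmitted.

The next theorem handles longer paths. In particular, it answers the question left in [10].

**Theorem 2.** *If the costs are integers and $r\ge2$, an $r$-non-swappable semi-matching can be found deterministically in $O(r^6\Delta^5+r^4\Delta^r)$ rounds. If $w\ge0$, the semi-matching found has cost at most $(1+\frac1{r\alpha})\operatorname{cost}(M^*)$.*

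The dependence on $b$ in Theorem 1, the exponential dependence on $r$ in Theorem 2, and the restriction on the costs in Theorem 2 are all necessary.

**Theorem 3.**

a) *For real costs, $\Delta=2$ and $b\ge3$, every local algorithm for non-swappable semi-matchings takes at least $(b-1)/2$ rounds.*

b) *For $w=0$ and $b=\Delta\ge3$, every local algorithm for $r$-non-swappable semi-matchings takes $\Omega\big(\Delta+(\Delta-1)^{\lfloor(r-4)/8\rfloor}\big)$ rounds.*

c) *For real costs, $\Delta=2$ and $b=3$, every deterministic algorithm for $2$-non-swappable semi-matchings takes $\Omega(|U|)$ rounds.*

Together with the $\Omega(\Delta)$ bound of [8], this gives the following complexities of local algorithms for $\Delta,b\ge3$. In the first row the client degrees are unrestricted.

| | $r=1$ | $r\ge2$ |
|---|---|---|
| integer costs | $\Delta^{\Theta(1)}$ | $\Delta^{\Theta(r)}$ |
| real costs | $(\Delta+b)^{\Theta(1)}$ | no local algorithm |

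### 1.3 Organization

Section 2 presents the algorithm CostMatch and proves Theorem 1. Section 3 treats longer paths, and Section 4 contains the lower bounds.

## 2 Main Algorithm

### 2.1 Notation and Non-swappable Semi-matchings

Computing the effect of one reassignment shows that $M$ is non-swappable if and only if
$$w(uv)+d_M(v)\le w(ux)+d_M(x)+1\qquad\text{for all }u\in U,\ v=M(u),\ x\in N(u).\tag{1}$$

**Definition 1.** *Given $M$ and prices $p:V\to\mathbb R$, the* regret *of a client $u$ for $x\in N(u)$ is*
$$\rho(u,x)=w(uv)+p(v)-w(ux)-p(x),\qquad\text{where }v=M(u).$$

If $u$ moves to $x$, then every $\rho(u,y)$ is replaced by $\rho(u,y)-\rho(u,x)$. In particular, a client that moves to a server of maximum regret has no positive regret afterwards.

**Fact 1.** *Suppose that $d_M(v)\le p(v)\le d_M(v)+1$ for all $v$ and that all regrets are at most $\varepsilon$. If $M'$ differs from $M$ on $j$ clients, then $\operatorname{cost}(M)\le\operatorname{cost}(M')+\varepsilon j$. If $w\ge0$, then $\operatorname{cost}(M)\le(1+\frac\varepsilon\alpha)\operatorname{cost}(M^*)$.*

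*Proof.* For integers $d,d'\ge0$ and $d\le p\le d+1$ we have $\binom{d'+1}2-\binom{d+1}2\ge p(d'-d)$. Summing over the servers and adding the connection costs gives
$$\operatorname{cost}(M')-\operatorname{cost}(M)\ge-\sum_{u\in U}\rho(u,M'(u))\ge-\varepsilon j.$$
The total load of any semi-matching is at least $\alpha|U|$ [10, Fact 1], which gives the second claim. ∎

Condition (1) compares only costs at the same client, and only up to integer shifts. This lets us discretize them.

**Fact 2.** *Without communication, real costs can be replaced by costs in $\frac1b\mathbb Z$ that have the same non-swappable semi-matchings.*

*Proof.* A client $u$ lists the distinct fractional parts of its costs as $\phi_0<\phi_1<\cdots$ and replaces $\phi_i$ by $i/b$. For an integer $z$, the truth of $w(uv)\le w(ux)+z$ depends only on the integer parts and on the order of the fractional parts. Both are preserved, and hence so is (1). ∎

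We view a pair $(u,x)$ with $x\in N(u)\setminus\{M(u)\}$ as an arc from $M(u)$ to $x$. A set $A$ of pairs thus forms a multi-digraph $D(A)$ on $V$. Its in-degrees are at most $\Delta$.

In the *token game* on $A$, every server $v$ holds $t(v)\ge0$ tokens. It is *occupied* if $t(v)>0$ and *empty* otherwise. A move $(u,x)\in A$ is *possible* if $u$ has not yet moved in this game, $M(u)$ is occupied and $x$ is empty. The move reassigns $u$ to $x$ and transfers one token from the old server of $u$ to $x$.

The procedure Drop$(A,H)$ performs $H\Delta^2$ iterations of the following rule.

- Every empty server into which some move is possible requests one such move.
- Every server that receives requests through its clients grants one of them.
- All granted moves are executed.

An iteration takes $O(1)$ rounds with messages of $O(1)$ bits.

### 2.2 The Algorithm and Its Analysis

The algorithm has two stages. The first is an ascending auction in which the tokens of $v$ are its clients in excess of $\lfloor p(v)\rfloor$. We call each value of $s$ a *phase*, and each execution of lines 5–6 a *step*.

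**Algorithm 1.** Auction$(k)$, for costs in $\frac1k\mathbb Z$

```
1: H = 2kΔ,  η = 1/(4k²Δ);  throughout, t(v) = d_M(v) − ⌊p(v)⌋
2: p = 0;  every client picks a cheapest incident edge for M
3: for s = H to 2H − 1 do
4:    repeat H times
5:       A = {(u,x) : ρ(u,x) = sη};  Drop(A, H)
6:       raise the price of every occupied server by η
7: round every price down to a multiple of 1/k
8: return M, p
```

The auction leaves at most one token per server, which is not yet enough for (1). The second stage freezes the integer parts of the prices and uses the fractional parts to guide the remaining tokens.

**Algorithm 2.** CostMatch$(\ell)$, for costs in $\frac1\ell\mathbb Z$

```
1: k = 2ℓ;  (M, p) = Auction(k)
2: fix f(v) = ⌊p(v)⌋ and a(u,x) = w(ux) + f(x);  from now on, t(v) = d_M(v) − f(v)
3: repeat k times
4:    A = {(u,x) : a(u,x) < a(u,M(u)) and ρ(u,x) = 1/k};  Drop(A, 2k)
5:    raise the price of every occupied server by 1/k
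6: return M
```

Servers announce whether they are occupied. From these announcements each client can track the prices of its neighbors and compute its own pairs in $A$.

Theorem 1 will follow from the next two statements.

**Theorem 4.** *For costs in $\frac1k\mathbb Z$, Auction$(k)$ takes $O(k^3\Delta^5)$ rounds. It returns $M$ and prices in $\frac1k\mathbb Z$ such that $d_M(v)-\lfloor p(v)\rfloor\in\{0,1\}$ for all $v$ and all regrets are at most $1/k$.*

**Theorem 5.** *For costs in $\frac1\ell\mathbb Z$, CostMatch$(\ell)$ returns a non-swappable semi-matching in $O(\ell^3\Delta^5)$ rounds.*

We begin with the token game. The following lemma and its proof are adapted from [8, Theorem 1]. We include the proof because here a server may start with several tokens and a client may supply several arcs.

**Lemma 1.** *If every directed walk in $D(A)$ has at most $H$ arcs, then no move is possible after Drop$(A,H)$.*

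*Proof.* Let the iterations continue for as long as a move is possible. Each of them executes a move and each client moves at most once, so there is a last iteration $T$. We show that $T\le H\Delta^2$.

Take a token that moves in iteration $T$. Let $m_1,\dots,m_c$ be all its moves, where $m_i$ goes from $v_{i-1}$ to $v_i$. Extend this sequence as follows: if its last server $v_j$ sends a token at any time in the game, append the last such move as $m_{j+1}$. We obtain a walk in $D(A)$, so the extension stops at some $m_e$ with $e\le H$.

Fix an iteration $\tau\le T$, and call a move *pending* if it is executed in iteration $\tau$ or later. Let $m_i$ be the first pending move among $m_1,\dots,m_c$. Then $v_{i-1}$ is occupied at the start of iteration $\tau$.

Let $j\ge c$ be maximal such that $m_i,\dots,m_j$ are all pending. By construction, $v_j$ sends no token from iteration $\tau$ on. It must be empty when it receives $m_j$, so it is empty at the start of iteration $\tau$. Hence, for some $l$ with $i\le l\le j$, the server $v_{l-1}$ is occupied and $v_l$ is empty. The pending move $m_l$ is then possible, and so $v_l$ makes a request.

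Consequently, in every iteration up to $T$, a token is sent by the initial server of some client adjacent to one of $v_1,\dots,v_e$. There are at most $H\Delta$ such servers, and each sends at most $\Delta$ tokens in the game. ∎

The next lemma explains the increase of $s$. It bounds the length of walks without any reference to the costs.

**Lemma 2.** *Let $s\ge H\ge1$ be integers and let $\eta>0$. Start with all regrets at most $(s-1)\eta$ and apply any sequence of operations of two kinds:*

- *a client moves to a server for which its regret is maximum;*
- *the prices of some set of servers rise by $\eta$.*

*Suppose that the second kind is used fewer than $H$ times, and let $A=\{(u,x):\rho(u,x)=s\eta\}$ in the resulting state. Then every walk in $D(A)$ has fewer than $H$ arcs.*

*Proof.* Let $q(v)\in\{0,\dots,H-1\}$ be the number of times the price of $v$ was raised. A client that has moved had no positive regret just after its last move. Its regrets are now at most $(H-1)\eta<s\eta$, so it has no pair in $A$. If $u$ has not moved and $(u,x)\in A$, then
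$$s\eta=\rho(u,x)\le(s-1)\eta+\big(q(M(u))-q(x)\big)\eta.$$
Thus $q$ strictly decreases along every arc. ∎

*Proof (of Theorem 4).* All costs, prices and regrets are multiples of $\eta$. We prove by induction on the steps that $t\ge0$ and that all regrets are at most $s\eta$ during phase $s$. Initially $t=d_M$ and no regret is positive.

Consider a step of phase $s$. At the start of this phase all regrets were at most $(s-1)\eta$. By induction, every move since then has gone to a server of maximum regret. So Lemma 2 applies to $A$, and by Lemma 1 no move is possible after line 5. The clients that moved in line 5 have no positive regret, and the other regrets are unchanged.

Line 6 increases $\rho(u,x)$ only if $M(u)$ is occupied and $x$ is empty. Such a pair has regret less than $s\eta$, as otherwise it would be a possible move. So its regret is at most $s\eta$ afterwards. Line 6 also lowers $t$ only at occupied servers, and by at most one. This completes the induction.

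The value $t(v)$ can increase only from $0$ to $1$. A server that ends with $t(v)\ge2$ was therefore occupied in all $H^2$ steps. Its price is then $H^2\eta=\Delta$, which gives $d_M(v)\ge\Delta+2$, a contradiction.

Before line 7 all regrets are less than $2H\eta=1/k$. After it they are multiples of $1/k$ less than $2/k$, and $\lfloor p\rfloor$ has not changed. Finally, each of the $H^2$ steps takes $O(H\Delta^2)$ rounds. ∎

*Proof (of Theorem 5).* Put $\theta=p-f$, so that for $v=M(u)$
$$\rho(u,x)=a(u,v)-a(u,x)+\theta(v)-\theta(x).$$
Call $x$ *better* for $u$ if $a(u,x)<a(u,M(u))$. The values of $a$ lie in $\frac1\ell\mathbb Z$, so the difference is then at least $2/k$.

After line 2 we have $0\le\theta\le1-1/k$ and all regrets are at most $1/k$. Therefore
$$a(u,M(u))\le a(u,x)+1\qquad\text{for all }x\in N(u).\tag{2}$$
Clients move only to better servers, so (2) remains true. Also, $t$ keeps its values in $\{0,1\}$.

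We claim that the following hold after $i$ repetitions of lines 4–5.

a) $\rho(u,x)\le1/k$ whenever $x$ is better for $u$.

b) $\theta(v)\ge i/k$ if $v$ is occupied, and $\theta(v)<1$ if $v$ is empty.

Both are true for $i=0$. Consider the next repetition. For $(u,x)\in A$ and $v=M(u)$,
$$\theta(x)-\theta(v)=a(u,v)-a(u,x)-1/k\ge1/k.\tag{3}$$
Since $0\le\theta<2$, the walks in $D(A)$ have fewer than $2k$ arcs, and Lemma 1 applies.

Suppose that $u$ moves to $x$. Every server $y$ that is better for $u$ now was also better before, so its new regret $\rho(u,y)-1/k$ is at most $0$. Thus, when the game ends, no pair $(u,x)$ with $x$ better, $M(u)$ occupied and $x$ empty has regret $1/k$. Line 5 therefore preserves (a).

By (3), a token always moves to a server with larger $\theta$. That server was empty, so it has $\theta<1$, and hence so has the server that the token leaves. The game thus preserves (b), and line 5 raises the bound for occupied servers to $(i+1)/k$. The claim follows.

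We now verify (1) after the last repetition. Let $v=M(u)$ and $x\in N(u)$. Then (1) reads
$$a(u,v)+t(v)\le a(u,x)+t(x)+1.$$
If $t(v)\le t(x)$, this follows from (2). Otherwise $v$ is occupied and $x$ is empty, so $\theta(v)\ge1>\theta(x)$ by (b). If $x$ were better for $u$, we would have $\rho(u,x)>2/k$, contrary to (a). Hence $a(u,v)\le a(u,x)$, and (1) holds again.

Lines 3–5 take $O(k^2\Delta^2)$ rounds, so the auction dominates the running time. ∎

*Proof (of Theorem 1).* For integer costs, run CostMatch$(1)$. For real costs, apply Fact 2 and run CostMatch$(b)$. In both cases (1) holds for the original costs, so Fact 1 applies with $p=d_M$ and $\varepsilon=1$. ∎

**Remark 1.** For $w=0$ the same tools give $O(\Delta^4)$ rounds for every $b$, compared with $O(\Delta^5)$ in [10] and $O(b\Delta^4)$ in [8]. Start as in Auction and perform $\Delta$ steps with $\eta=s=1$ and $H=\Delta$. Prices lie in $\{0,\dots,\Delta\}$ and decrease along arcs, so Lemma 1 applies directly. As before, we end with $t\le1$ and $\rho\le1$. After one more execution of line 5, no pair of regret $1$ leads from an occupied server to an empty one. This is (1).

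## 3 Longer Cost Reducing Paths

In this section the costs are integers. We compute prices that satisfy the hypothesis of Fact 1 with $\varepsilon<1/r$. Call a server $v$ a *source* if $p(v)<d_M(v)$, and a *sink* if $p(v)=d_M(v)+1$. *Swapping* a directed path in $D(A)$ means moving the client of each of its arcs to the head of that arc.

**Algorithm 3.** PathMatch$(r)$

```
1: h = r + 1,  η = 1/h³;  (M, p) = Auction(h²)
2: for s = h + 1 to h + h² do
3:    repeat h times                 ▷ A is always {(u,x) : ρ(u,x) = sη}
4:       swap source–sink paths in D(A) until none is left
5:       raise by η the price of every server reachable from a source in D(A),
         the sources included
6: return M
```

We show that all regrets are at most $s\eta$ during phase $s$, and that
$$d_M(v)-1\le p(v)\le d_M(v)+1\qquad\text{for all }v.\tag{4}$$
By Theorem 4, after line 1 condition (4) holds and all regrets are at most $h\eta$. Line 4 is implemented with the forest technique that Åstrand et al. [2] use for augmenting paths.

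**Lemma 3.** *Suppose that (4) holds, all regrets are at most $s\eta$, and all walks in $D(A)$ have at most $r$ arcs. Then line 4 can be performed in $O(r\Delta^r)$ rounds. It preserves (4) and the bound on the regrets, and it creates no source.*

*Proof.* Swapping a source–sink path lowers $d_M$ by one at its first server and raises it by one at its last. By (4), both then satisfy $d_M\le p<d_M+1$, so neither is a source or a sink. All other degrees are unchanged. The clients that moved have no positive regret and lose their arcs. Thus sources, sinks and arcs can only disappear.

Repeat the following iteration, which takes $O(r)$ rounds. Run a breadth-first search in $D(A)$ from all sources at once. Every reached server other than a source chooses one incoming arc from the preceding layer. This gives disjoint trees rooted at the sources. Every root whose tree contains a sink swaps the path to one such sink.

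A sink $x$ can be reached from at most $\Delta+\dots+\Delta^r\le2\Delta^r$ sources. As long as $x$ is a reachable sink, each iteration eliminates one of them, namely the root of the tree containing $x$. So $2\Delta^r$ iterations suffice. ∎

*Proof (of Theorem 2).* We use induction on the steps. Lemma 2 with $H=h$ shows that the walks in $D(A)$ have at most $r$ arcs, so Lemma 3 applies to line 4. Line 5 raises no sink, and all prices are multiples of $\eta$, so it preserves (4). It increases $\rho(u,x)$ only when $M(u)$ is reachable and $x$ is not. In that case $(u,x)\notin A$, so the regret stays at most $s\eta$.

No source is ever created. A server that is still a source at the end has kept its degree, and its price has risen by $h^3\eta=1$. This contradicts (4) at the start. Hence finally $d_M\le p\le d_M+1$, and all regrets are at most
$$\varepsilon=(h+h^2)\eta=\frac{r+2}{(r+1)^2}<\frac1r.$$
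By Fact 1, reassigning at most $r$ clients lowers the cost by less than $1$. The cost is an integer, so it is not lowered at all. Fact 1 also gives the approximation ratio. Line 1 takes $O(r^6\Delta^5)$ rounds, and each of the $h^3$ steps takes $O(r\Delta^r)$ rounds. ∎

## 4 Lower Bounds

We use two published results.

**Theorem 6 ([16]).** *A constant-time deterministic algorithm for a locally checkable problem on bounded-degree graphs, with finitely many input and output labels, can be replaced by one with the same running time that uses only the relative order of the identifiers.*

**Theorem 7 ([4]; see also [9]).** *Every deterministic algorithm that finds a maximal matching in 2-colored bipartite graphs of maximum degree $D$, in time independent of the size of the graph, takes $\Omega(D)$ rounds.*

### 4.1 The Client Degree

Let $\mathcal T$ be the infinite $(b-1)$-regular tree, where $b\ge3$, with a proper edge coloring by $1,\dots,b-1$. Give its vertices independent uniform labels from $[0,1]$. A *rule of radius $t$* is a measurable function, the same for all vertices, of the labels in the ball $B_t(u)$ around a vertex $u$. The next lemma is the round elimination argument for sinkless orientation [7], in the form we need.

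**Lemma 4.** *No rule of finite radius picks an incident edge for every vertex so that almost surely no edge is picked twice.*

*Proof.* Take such a rule of minimum radius $t$. If $t=0$, some color is picked with positive probability. The two ends of an edge of this color pick independently, a contradiction.

Let $t\ge1$. For an edge $e=uu'$ put $B(e)=B_t(u)\cap B_t(u')$. Say that $u$ *claims* $e$ if, given the labels on $B(e)$, it picks $e$ with positive probability. Given these labels the picks of $u$ and $u'$ are independent, so almost surely no edge is claimed by both ends. Also, almost surely $u$ claims the edge that it picks.

Now condition on the labels in $B_{t-1}(u)$. The events "$u$ claims $e$", for the edges $e$ at $u$, depend on the disjoint sets $B(e)\setminus B_{t-1}(u)$ and so are independent. Their union has probability one, so one of them has probability one. Picking the edge of smallest color with this property is a valid rule of radius $t-1$, a contradiction. ∎

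*Proof (of Theorem 3(a)).* Make the vertices of $\mathcal T$ clients. Put a server on each edge, and let an edge of color $i$ have connection cost $i/(b+1)$ for both its ends. Give every client a private server of cost $b/(b+1)$. The *rank* of a client is the color of its server, or $b$ if it uses its private server.

In a non-swappable semi-matching no server has two clients, since either would gain by moving to its private server. If $u$ has rank $j$ and $i<j$, then the server of color $i$ at $u$ must be in use. Hence the neighbor of $u$ along color $i$ has rank $i$.

Suppose that a local algorithm takes $T$ rounds, with $2T+1\le b-1$. By Theorem 6 we may assume that it uses only the order of the identifiers. Order the clients by their random labels. Place the servers after them, ordered lexicographically by the sorted labels of their clients. Every finite part of this instance lies in a finite instance. So the algorithm almost surely produces a non-swappable semi-matching, and the rank is a rule of radius $T$.

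Let $u_0,\dots,u_{2T+1}$ be a path in $\mathcal T$ with edge colors $b-1,b-2,\dots,b-2T-1$. If $u_0$ has rank $b$, then $u_j$ has rank $b-j$ for every $j$. But the ranks of $u_0$ and $u_{2T+1}$ are independent and identically distributed. If rank $b$ had positive probability, both would have rank $b$ with positive probability. Thus rank $b$ has probability zero, which contradicts Lemma 4. ∎

### 4.2 The Length of the Paths

*Proof (of Theorem 3(b)).* Let $M$ be $r$-non-swappable with $w=0$. Obtain a matching $Q$ by letting every used server keep one of its edges in $M$. A client missed by $Q$ has a server with $d_M\ge2$, and a server missed by $Q$ has $d_M=0$. Reassigning the clients along a $Q$-augmenting path would therefore lower the cost. So $Q$ *has no augmenting path with at most $r$ clients*. In particular $Q$ is maximal, and Theorem 7 gives the bound $\Omega(\Delta)$.

Now let $g=\lfloor(r-4)/8\rfloor\ge1$. Let $B$ be a bipartite graph with sides $L,R$ and maximum degree at most $(\Delta-1)^g$. We reduce its degrees by the standard splitting of vertices.

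For each vertex $z$ of $B$, form a gadget $\Gamma_z$ by subdividing every edge of a complete $(\Delta-1)$-ary tree of depth $g$. The $\nu$ original vertices of the tree are *nodes*, and the $\nu-1$ new ones are *joints*. For $z\in L$ the nodes are clients and the joints are servers, and for $z\in R$ the roles are reversed. For every edge $yz$ of $B$ add a *link* between a leaf of $\Gamma_y$ and a leaf of $\Gamma_z$, using each leaf at most once. The resulting graph $G$ has maximum degree at most $\Delta$, and $B$ can simulate it with no slowdown.

If $j$ leaves of a gadget are matched by links, a largest matching in the rest of the gadget has $\nu-\max\{j,1\}$ edges. The upper bound follows by counting nodes and joints. For the lower bound, root the tree at one of these leaves, or anywhere if $j=0$, and match every other available node to the joint leading towards the root. It follows that a largest matching of $G$ with link set $F\subseteq E(B)$ has size $\nu|V(B)|-\Phi(F)$, where
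$$\Phi(F)=|F|+|\{z\in V(B):\deg_F(z)=0\}|.$$

Compute $M$ and $Q$ in $G$, and let $F$ be the set of links in $Q$. First, every vertex of $R$ with edges in $F$ keeps one of them. Then every vertex of $L$ with surviving edges keeps one of those. This takes $O(1)$ rounds and gives a matching of $B$. We claim that it is maximal.

Suppose that it misses both ends of an edge $yz$, with $y\in L$ and $z\in R$. Then every edge $yz'\in F$ has $\deg_F(z')\ge2$. Also, if $\deg_F(z)>0$, then the edge $y'z$ kept by $z$ has $y'\ne y$ and $\deg_F(y')\ge2$. Define $F'$ as follows.

- If $yz\in F$, delete $y'z$.
- Otherwise add $yz$, delete one edge $yz'$ if $\deg_F(y)>0$, and delete $y'z$ if $\deg_F(z)>0$.

No vertex becomes isolated. In the second case each of $y,z$ either accounts for a deleted edge or stops being isolated. In both cases, therefore, $\Phi(F')=\Phi(F)-1$.

Use the links $F'$, match optimally inside the at most four gadgets involved, and keep $Q$ elsewhere. This gives a matching $Q'$ with $|Q'|>|Q|$, so $Q\oplus Q'$ contains a $Q$-augmenting path. The path lies in the tree formed by these gadgets and the changed links. It meets each gadget in a subpath with at most $2g+1$ clients. So it has at most $8g+4\le r$ clients, a contradiction. Theorem 7 with $D=(\Delta-1)^g$ completes the proof. ∎

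### 4.3 Real Costs and Two Clients

*Proof (of Theorem 3(c)).* Let $G$ consist of a path $u_1x_2u_2x_3\cdots x_mu_m$ with clients $u_i$, a private server $y_i$ for each $u_i$, and an isolated server $x_{m+1}$. Let $G'=G+u_mx_{m+1}$. Put $w(u_iy_i)=\frac12$ and $w(u_ix_j)=\frac1{i+j}$. In either graph, a $2$-non-swappable semi-matching has three properties.

- No server has two clients, since either would gain by moving to its private server.
- If $u_ix_{i+1}$ is an edge, then $x_{i+1}$ is in use, since this is the cheapest edge of $u_i$.
- No $u_i$ with $i\ge2$ uses $y_i$. Otherwise $x_i$ is used by $u_{i-1}$. Moving $u_i$ to $x_i$ and $u_{i-1}$ to $y_{i-1}$ then changes the cost by $\frac1{2i}-\frac1{2i-1}<0$.

In $G$ the clients $u_2,\dots,u_m$ therefore fill $x_2,\dots,x_m$, and $u_1$ uses $y_1$. In $G'$ all of $x_2,\dots,x_{m+1}$ are in use, so $u_1$ uses $x_2$. The two graphs differ only at distance at least $2m-2$ from $u_1$, so $\Omega(m)$ rounds are needed. ∎

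**Remark 2.** Our bounds determine the exponents in the table only up to constant factors. The algorithms also use the fact that the successive marginal loads $1,2,3,\dots$ are equally spaced, and we make no claim about other load functions.
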